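\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wW}{\widehat W}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\sf How Much Does a Binary Graph Lose?\\ Sharp Limits for Graph-Based Detection\\ of a Gaussian Mean Change}
\author{Claude}
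\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much power is lost when a change point test sees only an unweighted graph on the observations. The model is a mean change in $n$ independent Gaussian vectors in $\R^p$, with identity covariance, unknown baseline, and a change point away from the ends. The graph may be built by \emph{any} rule that ignores the time order, and \emph{any} test may be applied to it. Suppose it has at most $m$ edges, where $n-1\le m\le\frac12\binom n2$. Then the minimax detection boundary for the squared size of the change is of order
\[
\frac{\sqrt p}{n}\max\left\{1,\sqrt{\frac{n\min(n,p)}{m\log(n^2/m)}}\right\},
\]
against $\sqrt p/n$ for the complete weighted graph. For a change near the middle and $p/n\to\infty$, we find the exact asymptotic power. The best graph of edge density $q$ keeps a fraction $1-e^{-2h(q)}$ of the information, where $h$ is the binary entropy, so no binary graph keeps more than $3/4$. If also $q\to0$, counting edges in the graph of largest inner products is optimal among all graphs and all tests, including the constant. A second exact formula holds when $\log^2n\ll p\ll n$ and $m\log(n^2/m)$ is proportional to $np$.
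\end{abstract}

\section{Introduction}

Change point detection (CPD) asks whether the distribution of a time-ordered sample stays the same throughout. For high-dimensional or non-Euclidean observations, most nonparametric tests start from the pairwise distances, and they use them in one of two ways.

Graph-based tests keep only an unweighted graph, such as a nearest neighbor graph or a union of $k$ minimum spanning trees ($k$-MST), and count its edges \citep{fr,cz,cf,cc}. Distance-based and kernel-based tests keep all the distances \citep{gretton,mj}. \citet{nn} connected the two families through scan statistics on a complete weighted graph. Their starting point was that a binary graph discards information, and their simulations of Gaussian mean changes show a large gap in power.

A comparison of this kind leaves the cause of the gap open. It might be the edge-count statistic, the particular graph, or the use of a binary graph as such. Existing power calculations fix the statistic. \citet{b19,b20} showed that edge counts on the usual sparse geometric graphs have zero Pitman efficiency in fixed dimension, and found detection thresholds for them. \citet{kanekar} allowed the number of neighbors to grow, and \citet{chen26} studied the effect of dimension on scale alternatives. Denser graphs and rank weights have been recommended to recover power \citep{zhu,zhou}, but the choice of graph has remained open. We know of no earlier bound that covers every graph and every test.

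We prove such a bound for a Gaussian mean change and show that it is attained. It allows any distance, including one learned from the pooled sample, and any computation on the resulting graph. There are three main conclusions.
\begin{enumerate}
\item A graph with $kn$ edges, $1\le k\le n/4$, can match the detection rate of the weighted graph if and only if $k\log(n/k)\gtrsim\min(n,p)$. Below this level we find the exact order of the loss, for every dimension $p$.
\item For a central change with $p/n\to\infty$, at least a quarter of the information is lost however many edges are allowed. The value $1/4$ is exact.
\item In the same regime, if the graph has $o(n^2)$ edges, the classical edge count on a simple similarity graph is asymptotically optimal. No other distance, graph or statistic improves on it.
\end{enumerate}
The lower bounds use the fact that a graph built without the time order can do no more than select one test from a list, with one entry for each possible graph. We show that the power of each listed test, conditional on the unordered data, has a light enough upper tail for a union bound over the whole list.

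Section \ref{sec:setup} describes the setting. Section \ref{sec:meth} introduces the optimal procedures and relates our methods to earlier work. Section \ref{sec:asym} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Preliminary Setups}\label{sec:setup}

\subsection{Problem Setting}
We observe
\begin{equation}\label{eq:model}
y_i=\nu+\mu\,\mathbf 1\{i>\tau\}+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where the $\xi_i$ are independent $N(0,I_p)$ and $\nu,\mu,\tau$ are unknown. Fix $\rho_0\in(0,1/2)$ and $\alpha\in(0,1)$. We test $H_0:\mu=0$ against
\[
H_A(\varepsilon):\quad \|\mu\|^2\ge\varepsilon,\qquad \rho_0n\le\tau\le(1-\rho_0)n .
\]
Limits are taken as $n\to\infty$, and all other parameters may depend on $n$. A sequence of tests has \emph{level $\alpha$} if its rejection probability under $H_0$ is at most $\alpha+o(1)$, uniformly in $\nu$.

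\subsection{Graph-Based Methods}
\begin{definition}\label{def:graph}
A \emph{graph rule} is a possibly randomized map from $(y_1,\dots,y_n)$ to a simple graph on $\{1,\dots,n\}$ such that permuting the observations permutes the vertices in the same way, in distribution. An \emph{$m$-edge graph test} consists of a graph rule whose output has at most $m$ edges, and an arbitrary randomized test that sees only this output, with its time labels.
\end{definition}
Spanning trees, nearest neighbor graphs and minimum distance pairings, with ties broken at random, are graph rules for every distance. The symmetry requirement is what makes the usual permutation calibration valid. Without it, one could run any test on the data and write its decision into a single edge.

Our benchmark is the weighted statistic $\widetilde T_1(t)$ of \citet{nn}. For squared Euclidean distance it equals $\|\bar y_{t-}-\bar y_{t+}\|^2$, where the two means are taken before and after time $t$. Hence $t(n-t)\widetilde T_1(t)/n$ is noncentral $\chi^2_p$. The single split $t=\lfloor n/2\rfloor$ already detects $H_A(\varepsilon)$ when $\varepsilon\gg\sqrt p/n$. If $p\to\infty$ and $\tau/n\to1/2$, its power is
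\begin{equation}\label{eq:bench}
\Phi(\lambda_n-z_\alpha)+o(1),\qquad\text{where}\quad\lambda_n=\frac{n\|\mu\|^2}{4\sqrt{2p}} .
\end{equation}

\subsection{Notations}
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. Logarithms are natural, and $h(q)=-q\log q-(1-q)\log(1-q)$. We always assume $m\ge n-1$, and set
\[
N=\binom n2,\qquad q=\min\Big\{\frac mN,\frac12\Big\},\qquad b=Nh(q).
\]
There are at most $e^b$ labelled graphs with at most $m$ edges. Also $b/n\to\infty$, and $b\asymp m\log(n^2/m)$ when $m\le N/2$.

Let $\Sy$ be the space of symmetric $n\times n$ matrices with zero diagonal. It has inner product $\langle B,B'\rangle=\sum_{i<j}B_{ij}B'_{ij}$ and norm $|B|$. For $B\in\Sy$ and $s\in\R^n$, put $Q_B(s)=\sum_{i<j}B_{ij}s_is_j$. For an $n\times p$ matrix $X$, let $\Gamma=XX^\top$, let $W\in\Sy$ be the off-diagonal part of $\Gamma$, and let $\wW=W/|W|$. Finally, put
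\[
\sigma=\sqrt{\max(n,p)},\qquad \K=\{\|\Gamma-pI\|_\op\le9\sigma\sqrt n\}.
\]

\section{Proposed Graphs and Statistics}\label{sec:meth}
In the constructions we replace $m$ by $\min(m,\lfloor N/2\rfloor)$. Each graph rule first removes the baseline. It draws an independent $\xi_0\sim N(0,I_p)$ and forms $x_i=y_i-\bar y+\xi_0/\sqrt n$. These vectors are independent, with
\begin{equation}\label{eq:x}
x_i\sim N(a_i\mu,I_p),\qquad a_i=\mathbf 1\{i>\tau\}-(n-\tau)/n .
\end{equation}
Let $X$ have rows $x_i$.

\subsection{The Threshold Graph}\label{sec:thr}
This graph is used when $p\ge n$. Put $q'=q(1-n^{-1/4})$ and $z=\bar\Phi^{-1}(q')$, and define the adjacency matrix by
\[
A_{ij}=\mathbf 1\{\langle x_i,x_j\rangle\ge z\sqrt p\}.
\]
Let $c_i=-1$ on the first $\lfloor n/2\rfloor$ indices, $c_i=1$ on the last $\lfloor n/2\rfloor$, and $c_i=0$ otherwise. The statistic is the standardized difference between the numbers of edges within and across the two halves:
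\[
Z=\frac{\sum_{i<j}c_ic_j(A_{ij}-q')}{\sqrt{Nq'(1-q')}} .
\]
We reject when $Z>z_\alpha$. As a safeguard, the rule outputs the empty graph if $\K$ fails or if $A$ has more than $m$ edges, and an empty graph also leads to rejection.

\subsection{The Anchor Graph}\label{sec:anchor}
This graph is used when $p<n$. It stores several bits for each of half the observations. Put
\[
k=\min\Big\{\Big\lfloor\frac m{n-1}\Big\rfloor,\Big\lfloor\frac n{64}\Big\rfloor\Big\},\quad L=\Big\lfloor\frac n8\Big\rfloor,\quad w=\Big\lfloor\log_2\frac L{2k}\Big\rfloor,\quad r=\min(p,kw).
\]
Choose at random an ordered list of $L$ \emph{anchors} and a disjoint set of $\lfloor n/2\rfloor$ \emph{carriers}. Join two anchors when their positions in the list differ by at most $k+1$. Reserve $k$ consecutive groups of $2^w$ anchors at the start of the list.

Apply one uniformly random rotation to all the $x_i$. For a carrier $i$, let $v_i\in\{\pm1\}^r$ contain the signs of the first $r$ rotated coordinates. Join $i$ to one anchor in each group, so that these $k$ choices encode $v_i$. All remaining vertices are isolated.

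The test reads the $v_i$ from the graph. It pairs $\lfloor\rho_0n/4\rfloor$ carriers among the first $\lfloor\rho_0n\rfloor$ indices with as many among the last $\lfloor\rho_0n\rfloor$, and accepts if there are too few. Let $D_l$ be the difference of the sign vectors in the $l$th pair. The test rejects when the average of $\langle D_l,D_{l'}\rangle$ over $l\ne l'$ exceeds $C\sqrt r/n$, for a constant $C=C(\alpha,\rho_0)$.

\subsection{The Codebook Graph}\label{sec:code}
This graph attains the exact constants when a positive fraction of the information can be kept. Fix a finite set $\mathcal C$ of unit vectors in $\Sy$, as supplied by Lemma \ref{lem:code}. Assign to the $B\in\mathcal C$ pairwise non-isomorphic graphs $g_B$ with $m$ edges and no nontrivial automorphism.

The rule shuffles the observations uniformly at random and finds the $B\in\mathcal C$ that maximizes $\langle B,\wW\rangle$ for the shuffled data. It then places $g_B$ on the shuffled observations. From the output, the test recovers both $B$ and the shuffle. It draws $\hat\tau\sim\mathrm{Bin}(n,1/2)$, gives label $-1$ to times up to $\hat\tau$ and label $1$ to later times, and lists these labels in shuffled order as $s$. It rejects when $Q_B(s)>z_\alpha$.

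\subsection{Connections to Other Methods}
The problem is related to testing independence under a communication constraint \citep{ac,hadar,st}. The graph is a message from a party who knows the unordered data to a party who knows the order. Our use of concentration for a converse is in the tradition of the blowing-up argument of \citet{ac}. Here, however, the sample size is limited, and the unknown direction of $\mu$ couples all the observations.

For $p\le n$, our boundary equals the rate for distributed Gaussian testing with shared randomness and $b/n$ bits per observation \citep{act,svz}. The use of signs of randomly rotated coordinates comes from that work. In those papers each message is computed from a single observation. A graph rule can process the whole sample jointly, and for $p\gg n$ this gives a better rate, so a different converse is needed.

The codebooks use the random coding argument of \citet{shannon}. The function $1-e^{-2R}$ from his Gaussian rate-distortion theorem, and the factor $2/\pi$ for one-bit quantization \citep{vvm}, both reappear below. \citet{mz} used rate-distortion theory to rule out estimating a Gram matrix from a random geometric graph. A bound on estimation error does not by itself bound the power of a test. That step is the purpose of Lemmas \ref{lem:sparse} and \ref{lem:dense}.

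\section{Asymptotics}\label{sec:asym}
All results in this section concern model \eqref{eq:model}.

\subsection{Minimax Detection Boundary}
\begin{theorem}[Detection boundary]\label{thm:rate}
For arbitrary sequences $p\ge1$ and $m\ge n-1$, put
\[
\varepsilon^*=\frac{\sqrt p}{n}\max\left\{1,\sqrt{\frac{n\min(n,p)}{b}}\right\}.
\]

(a) \textbf{Lower bound}: If $\varepsilon/\varepsilon^*\to0$, then every sequence of $m$-edge graph tests of level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{H_A(\varepsilon)}\P(\text{reject})\le\alpha .
\]

(b) \textbf{Upper bound}: Use the test of Section \ref{sec:thr} when $p\ge n$ and that of Section \ref{sec:anchor} when $p<n$. This is an $m$-edge graph test of level $\alpha$. If $\varepsilon/\varepsilon^*\to\infty$, its power tends to one uniformly over $H_A(\varepsilon)$.
\end{theorem}

\begin{remark}
For the $k$-MST with fixed $k$, we have $b\asymp n\log n$. No test based on it can match the weighted graph once $p\gg\log n$. For $p\ge n$, it needs $\|\mu\|^2$ to be larger by a factor of order at least $\sqrt{n/\log n}$. The recommended choice $k=\sqrt n$ \citep{zhu} still loses a factor of order at least $n^{1/4}/\sqrt{\log n}$.
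\end{remark}

\begin{remark}
The proof of (a) uses only the symmetry of the rule, the bound $e^b$ on its number of outputs, and $b/n\to\infty$. It therefore also covers directed $k$-nearest neighbor graphs with rank weights, taking $b=kn\log n$.
\end{remark}

\subsection{Exact Power}
Let $r_*\approx0.628$ be the positive solution of $e^{2r}=1+4r$. The least concave majorant of $(1-e^{-2R})^2$ on $[0,\infty)$ is
\[
\psi(R)=\begin{cases}(R/r_*)(1-e^{-2r_*})^2,&R\le r_*,\\ (1-e^{-2R})^2,&R\ge r_*.\end{cases}
\]
We consider two regimes, each with its own \emph{information fraction} $\kappa_n$:
\begin{align*}
\text{(I)}\quad& p/n\to\infty,\quad q\to q_0\in[0,1/2],&&\kappa_n=1-e^{-2h(q)};\\
\text{(II)}\quad& \log^2n\ll p\ll n,\quad b/(np)\to R\in(0,\infty),&&\kappa_n=\psi(R).
\end{align*}
For $\delta\in(0,\infty)$, call a sequence of alternatives \emph{$\delta$-local} if $\tau/n\to1/2$ and $\sqrt{\kappa_n}\lambda_n\to\delta$.

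\begin{theorem}[Exact minimax power]\label{thm:exact}
Assume (I) or (II).

(a) \textbf{Lower bound}: For every $\delta>0$ and every sequence of $m$-edge graph tests of level $\alpha$, there is a $\delta$-local sequence along which the power is at most $\Phi(\delta-z_\alpha)+o(1)$.

(b) \textbf{Upper bound}: There is a sequence of $m$-edge graph tests of level $\alpha$ whose power is at least $\Phi(\delta-z_\alpha)-o(1)$ along every $\delta$-local sequence, for every $\delta>0$. In (I) with $q_0=0$, the threshold graph achieves this. In the other cases, the codebook graph does.
\end{theorem}

Comparing with \eqref{eq:bench}, the best binary graph multiplies the squared signal-to-noise ratio $\lambda_n^2$ by exactly $\kappa_n$. In regime (I), $\kappa_n\le1-e^{-2\log2}=3/4$. For graphs with $kn$ edges and $k=o(n)$, it is
\[
\kappa_n\sim\frac{4k}{n}\log\frac nk .
\]

\begin{prop}[Power of the edge count]\label{prop:thr}
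Assume (I), and let $\kappa_n'=\varphi(z)^2/\{q'(1-q')\}$. If $\tau/n\to1/2$ and $\sqrt{\kappa_n'}\lambda_n\to\delta\in(0,\infty)$, then the power of the test of Section \ref{sec:thr} tends to $\Phi(\delta-z_\alpha)$.
\end{prop}

As $q\to0$, both $\kappa_n'$ and $\kappa_n$ are asymptotic to $2q\log(1/q)$. At $q=1/2$, thresholding keeps the fraction $2/\pi\approx0.637$, short of the optimal $0.75$.

\section{Discussion and Conclusion}\label{sec:disc}
For high-dimensional Gaussian mean changes, the loss of information that motivated \citet{nn} is a property of binary graphs themselves. Its order is determined by comparing the entropy $b$ of the graph with $n\min(n,p)$, the order of the number of free parameters in the Gram matrix. When $p\gg n$ and the graph is sparse, ordinary edge counting already reaches the limit.

The lower bounds apply to every nonparametric model that contains \eqref{eq:model}. The matching procedures are proved only for Gaussian noise with identity covariance, and the codebook graph requires an exponential search. The exact constants are for central changes in regimes (I) and (II). We have not determined them for off-center changes, for $p\asymp n$, or for $p\ll n$ outside (II). The loss in localization accuracy is also left open.

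\appendix
\section{Technical Proofs}

\subsection{Additional Notations}
For $J\in\Sy$, let $\pi_J$ be the Ising law on $\{\pm1\}^n$ whose density with respect to the uniform law $\pi_0$ is $e^{Q_J(s)-\Lambda(J)}$, where $\Lambda(J)$ normalizes. We write $\pi_J(T)$ for the mean of $T$ under $\pi_J$. With $Y\sim N(0,1)$, put
\begin{equation}\label{eq:roc}
\Psi_\delta(x)=\inf_{y>0}\big\{yx+\E(e^{\delta Y-\delta^2/2}-y)_+\big\},\qquad x,\delta\ge0 .
\end{equation}
By the Neyman--Pearson lemma, $\Psi_\delta(x)=\Phi(\Phi^{-1}(x)+\delta)$ on $[0,1]$, and $\Psi_\delta(x)=1$ for $x\ge1$. This function is concave in $x$, and continuous and nondecreasing in $(x,\delta)$.

\subsection{Some Useful Results}
We use the following known facts.
\begin{enumerate}
\item[(F1)] \citep[Theorem 1]{ekz} If $J\in\Sy$ and $\|J\|_\op\le1/4$, then under $\pi_J$ every function $F$ satisfies
\[
\Var F\le2\mathcal E(F),\qquad \mathcal E(F)=\sum_i\E(F-\E[F\mid s_{-i}])^2 .
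\]
The cited theorem is applied to $J+I/4$, which defines the same law and has spectrum in $[0,1/2]$.
\item[(F2)] \citep[Chapter 2]{ledoux} Suppose a law has density $e^{-V}$ on a convex subset of a Euclidean space, with $\nabla^2V\succeq\varsigma^{-2}I$. Then $1$-Lipschitz functions are sub-Gaussian with variance proxy $\varsigma^2$. In particular, for a Borel set $\mathcal A$ and $x>0$,
\[
\P\Big(\dist(\cdot,\mathcal A)>\varsigma\sqrt{2\log(1/\P(\mathcal A))}+\varsigma\sqrt{2x}\Big)\le e^{-x}.
\]
\item[(F3)] \citep{kahane} Let $(Y_l)_{l\le L}$ be a centered Gaussian vector and let $F$ be convex, of at most linear growth. Then $\E F(L^{-1}\sum_le^{Y_l-\E Y_l^2/2})$ does not decrease if the covariance matrix is replaced by an entrywise larger one.
\item[(F4)] \citep[Theorem 2.1]{dj} Let $U=\sum_{i<j}H_{ij}(x_i,x_j)$, where the $x_i$ are independent and each $H_{ij}$ has conditional mean zero given either argument. If $\max_i\sum_j\E H_{ij}^2=o(\Var U)$ and $\E U^4/(\Var U)^2\to3$, then $U/\sqrt{\Var U}$ tends in law to $N(0,1)$.
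\item[(F5)] \citep{wright} If $n\log n\ll m\le N/2$, the number of isomorphism classes of graphs with $n$ vertices and $m$ edges is asymptotic to $\binom Nm/n!$. Thus almost all have no nontrivial automorphism, and there are $e^{b(1-o(1))}$ such classes.
\item[(F6)] For $U$ uniform on the unit sphere of $\R^d$ and fixed $x\in(0,1)$, we have $\P(U_1\ge x)=(1-x^2)^{d/2}e^{o(d)}$.
\item[(F7)] \citep[Theorem II.13]{ds} For a standard Gaussian $n\times p$ matrix $X$, with probability at least $1-2e^{-x^2/2}$ all $\min(n,p)$ singular values are within $\sqrt{\min(n,p)}+x$ of $\sigma$.
\end{enumerate}
For standard Gaussian $X$, (F7) gives $\P(\K)\to1$. On $\K$,
\begin{equation}\label{eq:K}
\|W\|_\op\le18\sigma\sqrt n,\qquad\|X\|_\op^2\le10\sigma^2 .
\end{equation}
Also $\E|W|^2=pN$ and $\Var|W|^2=O(n^2p^2+n^3p)$. So if $p\to\infty$, then
\begin{equation}\label{eq:typ}
|W|^2/(pN)\to1\quad\text{and}\quad\|\wW\|_\op\to0\qquad\text{in probability}.
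\end{equation}

We need two lemmas on Ising laws. They assume a small operator norm but place no bound on $|J|$, so $\pi_J$ may be far from uniform. This is essential for sparse graphs.

\begin{lemma}\label{lem:var}
If $J,B\in\Sy$ and $\|J\|_\op\le\eta\le1/4$, then $\Var_{\pi_J}Q_B=(1+O(\eta))|B|^2$, with an absolute implied constant.
\end{lemma}
\begin{proof}
Let $\partial_iF$ be half the difference between the values of $F$ at $s_i=1$ and at $s_i=-1$. Put $t_i=\E[s_i\mid s_{-i}]=\tanh((Js)_i)$. Since $F-\E[F\mid s_{-i}]=(s_i-t_i)\partial_iF$,
\begin{equation}\label{eq:dir}
\mathcal E(F)=\sum_i\E\big[(1-t_i^2)(\partial_iF)^2\big]=\Cov\Big(F,\sum_i(s_i-t_i)\partial_iF\Big).
\end{equation}
Let $D_{ik}=\partial_kt_i$. The mean value theorem gives $|D_{ik}-(1-t_i^2)J_{ik}|\le2J_{ik}^2$. The symmetric matrix $(J_{ik}^2)$ has row sums at most $\eta^2$. Hence $\|D\|_\op\le\eta+2\eta^2\le2\eta$.

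We first treat linear forms. By symmetry, $s$ and $t$ have mean zero. Applying (F1) to $v\cdot s$, $v\cdot t$ and $(v\cdot s)^2$ gives
\begin{equation}\label{eq:lin}
\E(v\cdot s)^2\le2\|v\|^2,\qquad\E(v\cdot t)^2\le8\eta^2\|v\|^2,\qquad\E(v\cdot s)^4\le20\|v\|^4 .
\end{equation}
For the last bound we used $\partial_k(v\cdot s)^2=2v_k(v\cdot s-v_ks_k)$. In particular, $\E t_i^2=O(\eta^2)$ and $\E t_i^4=O(\eta^4)$. Now \eqref{eq:dir} with $F=v\cdot s$ yields
\[
\E(v\cdot s)^2=\sum_iv_i^2(1-\E t_i^2)+\E[(v\cdot s)(v\cdot t)]=(1+O(\eta))\|v\|^2 .
\]

Next take $F=Q_B$, for which $\partial_iF=(Bs)_i$. The last display, \eqref{eq:lin} and Cauchy--Schwarz give $\mathcal E(F)=(2+O(\eta))|B|^2$. Hence $\Var F=O(|B|^2)$ by (F1). By \eqref{eq:dir},
\[
\mathcal E(F)=2\Var F-\Cov(F,t^\top Bs).
\]
It remains to show that $\Var(t^\top Bs)=O(\eta^2|B|^2)$. The discrete product rule gives
\[
\partial_k(t^\top Bs)=(D^\top Bs)_k+(Bt)_k-2s_k(D^\top B)_{kk}.
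\]
For each of the three terms, the expected sum of squares over $k$ is $O(\eta^2|B|^2)$, by \eqref{eq:lin} and $\|D\|_\op\le2\eta$. Apply (F1).
\end{proof}

\begin{lemma}\label{lem:roc}
Let $T=T_n$ take values in $[0,1]$. Suppose all matrices below lie in $\Sy$ and have operator norms tending to zero.

(a) If $\limsup|J-J'|\le\delta$, then $\pi_J(T)\le\Psi_\delta(\pi_{J'}(T))+o(1)$.

(b) Fix $L$. If all $\langle J_l,J_{l'}\rangle$, $l,l'\le L$, converge, then under $\pi_0$ the vector $(Q_{J_l})_{l\le L}$ tends in law to a centered Gaussian vector with these limits as covariances.

(c) Fix $L$, $\lambda>0$ and $\kappa\in[0,1]$. If $|J_l|\to\lambda$ and $\limsup\langle J_l,J_{l'}\rangle\le\kappa\lambda^2$ for $l\ne l'$, then
\[
\min_{l\le L}\pi_{J_l}(T)\le\Psi_{\lambda\sqrt\kappa}(\pi_0(T))+e^{\lambda^2/2}L^{-1/2}+o(1).
\]
\end{lemma}
\begin{proof}
We may pass to subsequences along which all the bounded quantities involved converge. For any density $\ell$ and any $y>0$,
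\begin{equation}\label{eq:np}
\E(T\ell)\le y\,\E T+\E(\ell-y)_+ .
\end{equation}

(a) Put $B=J-J'$ and $\ell=d\pi_J/d\pi_{J'}$, and suppose $|B|\to\delta'\le\delta$. The function $u\mapsto\log\pi_{J'}(\ell^u)$ vanishes at $0$ and $1$. Its second derivative is $\Var_{\pi_{J'+uB}}Q_B$, which tends to $\delta'^2$ locally uniformly by Lemma \ref{lem:var}. So $\log\ell$ tends in law to $N(-\delta'^2/2,\delta'^2)$, and $\ell$ is bounded in $L^2$. Apply \eqref{eq:np} and \eqref{eq:roc}.

(b) Both $\Lambda$ and its gradient vanish at $0$. Lemma \ref{lem:var} therefore gives $\Lambda(B)=|B|^2/2+o(1)$ for every fixed linear combination $B$ of the $J_l$. This is convergence of moment generating functions.

(c) By the proof of (b), the density of $L^{-1}\sum_l\pi_{J_l}$ is bounded in $L^2(\pi_0)$ and tends in law to $L^{-1}\sum_le^{Y_l-\lambda^2/2}$. The $Y_l$ have variance $\lambda^2$ and covariances at most $\kappa\lambda^2$. By (F3), the limit of the right side of \eqref{eq:np} can only increase if we take
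\[
Y_l=\lambda\sqrt\kappa\,Y+\lambda\sqrt{1-\kappa}\,Y_l',
\]
with $Y,Y_1',\dots,Y_L'$ independent standard normal. The mixture then equals $e^{\lambda\sqrt\kappa Y-\kappa\lambda^2/2}$ times an independent average of $L$ independent variables with mean one and variance at most $e^{\lambda^2}$. Replacing that average by one costs at most $e^{\lambda^2/2}L^{-1/2}$ in $L^1$.
\end{proof}
Since the lemma holds for arbitrary sequences, its error terms are uniform over the functions $T$ and the matrices in the applications below.

\subsection{Two General Bounds on Graph Tests}
We use the following prior. Draw $s\sim\pi_0$ and $u\sim N(0,\theta I_p)$, and let $X$ have rows $s_iu+\xi_i$. Form the time series by listing the rows with $s_i=-1$ first. Given $(s,u)$, this is model \eqref{eq:model} with $\nu=-u$, $\mu=2u$ and $\tau=\#\{i:s_i=-1\}$. We call the resulting rejection probability the \emph{average power}.

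Apply the graph rule to the rows of $X$ in their original order, and call the result $G$. By Definition \ref{def:graph}, the graph of the time series has the law of $G$ relabelled by a permutation that depends only on $s$. The test therefore rejects with probability $T_G(s)$, for a fixed family of at most $e^b$ functions $T_g:\{\pm1\}^n\to[0,1]$. Moreover, $G$ and $s$ are independent given $X$.

Given $s$, the columns of $X$ are independent $N(0,I+\theta ss^\top)$. So the law of $s$ given $X$ is $\pi_{\beta W}$, where $\beta=\theta/(1+n\theta)$. Define
\[
\alpha_g=\pi_0(T_g),\qquad f_g(W)=\pi_{\beta W}(T_g).
\]
From here until the end of Section \ref{app:lower}, probabilities and expectations involving $X$ refer to a standard Gaussian matrix.

\begin{lemma}\label{lem:red}
Suppose the test has level $\alpha$, $\theta n\to0$ and $\theta^2pn\to0$. Suppose also that, for every sufficiently small $a>0$,
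\begin{equation}\label{eq:crit}
\P\big(f_g(W)\le\Psi_{\delta+a}(\alpha_g+a)+a\ \text{ for all }g\big)\to1 .
\end{equation}
Then the average power is at most $\Psi_\delta(\alpha)+o(1)$.
\end{lemma}
\begin{proof}
Let $\ell_s$ be the density of $X$ given $s$, relative to the standard Gaussian law. Gaussian integration gives
\begin{equation}\label{eq:chi}
\E\,\ell_s\ell_{s'}=\{1-\theta^2(s\cdot s')^2\}^{-p/2}.
\end{equation}
For large $n$ this is at most $e^{\theta^2p(s\cdot s')^2}$. Its mean over independent uniform $s,s'$ is then at most $(1-2\theta^2pn)^{-1/2}\to1$. Hence the marginal law of $X$ under the prior is within $o(1)$ of standard Gaussian in total variation, and the average power is $\E f_G(W)+o(1)$.

Setting $\theta=0$ gives the null, so $\E\alpha_G\le\alpha+o(1)$. By \eqref{eq:crit} and Jensen's inequality,
\[
\E f_G(W)\le\Psi_{\delta+a}(\alpha+a)+a+o(1).
\]
Let $a\to0$.
\end{proof}

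The first bound applies even when the full data detect the change with probability tending to one.

\begin{lemma}\label{lem:sparse}
Let $\varsigma=5\sigma$. If $p/n\to\infty$, one may instead take
\[
\varsigma=\frac{p+9\sqrt{np}}{\sqrt{p-n-1}}\sim\sqrt p .
\]
If $\theta\varsigma\sqrt{2b}\to\delta\in[0,\infty)$, then every $m$-edge graph test of level $\alpha$ has average power at most $\Psi_\delta(\alpha)+o(1)$.
\end{lemma}
\begin{proof}
We first show that, for a Borel set $\mathcal A\subset\Sy$ with $\P(\K,W\in\mathcal A)\ge a_0>0$,
\begin{equation}\label{eq:conc}
\P\Big(\K,\ \dist(W,\mathcal A)>\varsigma\sqrt{2\log(1/a_0)}+\varsigma\sqrt{2x}\Big)\le e^{-x}.
\end{equation}
For $X,X'\in\K$, \eqref{eq:K} gives $|W-W'|\le5\sigma\|X-X'\|_F$. Thus (F2), applied to $X$ and the set $\K\cap\{W\in\mathcal A\}$, proves \eqref{eq:conc} for $\varsigma=5\sigma$.

If $p/n\to\infty$, apply (F2) instead to the law of $\Gamma$ conditioned on $\K$, which is a convex set of matrices $\Gamma$. Use the norm $\|H\|_F/\sqrt2$, for which $\Gamma\mapsto W$ is $1$-Lipschitz. The density is proportional to $(\det\Gamma)^{(p-n-1)/2}e^{-\tr\Gamma/2}$. On $\K$, the second derivative of its negative logarithm in a symmetric direction $H$ is
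\[
\frac{p-n-1}2\tr(\Gamma^{-1}H\Gamma^{-1}H)\ge\frac{p-n-1}{(p+9\sqrt{np})^2}\cdot\frac{\|H\|_F^2}2 .
\]
This proves \eqref{eq:conc} for the second value of $\varsigma$.

In both cases $\varsigma\ge\sigma$, so $\theta\sigma\sqrt n=O(\sqrt{n/b})\to0$. In particular, $\theta n\to0$ and $\theta^2pn\to0$.

The law of $W$ is invariant under conjugation by diagonal sign matrices. The mixture $\E\pi_{\beta W}$ is therefore invariant under all sign changes, so it equals $\pi_0$. Consequently $\E f_g(W)=\alpha_g$ for every $g$. Fix $a\in(0,1)$ and put
\[
\mathcal A_g=\{B\in\Sy:\ \|B\|_\op\le18\sigma\sqrt n,\ f_g(B)\le\alpha_g+a\}.
\]
By Markov's inequality, $\P(\K,W\in\mathcal A_g)\ge a/2-\P(\K^c)\ge a/3$ for large $n$, uniformly in $g$.

Use \eqref{eq:conc} with $x=b+\log n$ and take a union bound over $g$. With probability tending to one, $\K$ holds and every $\mathcal A_g$ contains a matrix $B_g$ with
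\[
\beta|W-B_g|\le\beta\varsigma\sqrt{2b}\,(1+o(1))=\delta+o(1).
\]
Both $\beta W$ and $\beta B_g$ have operator norm $o(1)$. Lemma \ref{lem:roc}(a) now gives \eqref{eq:crit}.
\end{proof}

The second bound is sharp when a positive fraction of the information survives.

\begin{lemma}\label{lem:dense}
Let $p\to\infty$, $\theta\sqrt{pN}\to\lambda\in(0,\infty)$ and $\kappa\in(0,1)$. Suppose there are events $\K'$ with $\P(\K')\to1$ such that
\begin{equation}\label{eq:bary}
\sup\big\{|\E[\wW\mid\B]|^2:\ \B\subset\K',\ \P(\B)\ge e^{-b}/n^2\big\}\le\kappa+o(1).
\end{equation}
Then every $m$-edge graph test of level $\alpha$ has average power at most $\Psi_{\lambda\sqrt\kappa}(\alpha)+o(1)$.
\end{lemma}
\begin{proof}
We have $\theta n\to0$ and $\theta^2pn\to0$. By \eqref{eq:typ}, we may shrink $\K'$ so that $|\beta W|\to\lambda$ and $\|\beta W\|_\op\to0$ uniformly on it. Fix $a>0$. Choose $\kappa'\in(\kappa,1)$ with $\lambda\sqrt{\kappa'}\le\lambda\sqrt\kappa+a$, and $L$ with $e^{\lambda^2/2}L^{-1/2}<a/2$. Put
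\[
\B_g=\K'\cap\{f_g(W)>\Psi_{\lambda\sqrt{\kappa'}}(\alpha_g)+a\}.
\]
It suffices to show that $\P(\B_g)<e^{-b}/n$ for all $g$ when $n$ is large, since a union bound then gives \eqref{eq:crit}.

Let $\B$ be any event allowed in \eqref{eq:bary}, and take two independent draws from $\P(\cdot\mid\B)$. Their overlap $\langle\wW,\wW'\rangle$ is at least $-1$ and has mean at most $\kappa+o(1)$. It is therefore at most $\kappa'$ with probability at least $c_0=(\kappa'-\kappa)/3$. So $\B$ contains a point whose overlap is at most $\kappa'$ with every point of a subset of $\B$ of conditional probability at least $c_0$.

Suppose $\P(\B_g)\ge e^{-b}/n$. Apply this observation to $\B_g$, then to the resulting subset, and so on. We can do this $L$ times, because $c_0^L\ge1/n$ for large $n$. We obtain $L$ points of $\B_g$ whose pairwise overlaps are at most $\kappa'$. By Lemma \ref{lem:roc}(c), one of them satisfies
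\[
f_g(W)\le\Psi_{\lambda\sqrt{\kappa'}}(\alpha_g)+a/2+o(1).
\]
This contradicts the definition of $\B_g$.
\end{proof}

\subsection{Proofs of the Lower Bounds}\label{app:lower}

\subsubsection{Theorem \ref{thm:rate}(a)}
Take $\theta=\sqrt{\varepsilon\varepsilon^*}/p$. Under the prior, $\|\mu\|^2$ is distributed as $4\theta\chi^2_p$ and $\tau$ as $\mathrm{Bin}(n,1/2)$. Since $\theta p/\varepsilon\to\infty$, the prior gives $H_A(\varepsilon)$ probability tending to one, whether or not $p$ is bounded. It suffices to bound the average power by $\alpha+o(1)$. We argue along subsequences.

If $b\ge n\min(n,p)$, then $\theta n\sqrt p\to0$. By \eqref{eq:chi}, $\E\ell_s^2\to1$ uniformly in $s$, so even the pair $(X,s)$ cannot be distinguished from the null. If $b<n\min(n,p)$, then $\varepsilon^*=p/(\sigma\sqrt b)$, so $\theta\sigma\sqrt b\to0$. Apply Lemma \ref{lem:sparse} with $\delta=0$. \qed

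\subsubsection{Theorem \ref{thm:exact}(a)}
Take $\theta=\delta/\sqrt{\kappa_npN}$. With prior probability tending to one,
\[
|\tau-n/2|\le n^{2/3}\qquad\text{and}\qquad\big|\|\mu\|^2/(4\theta p)-1\big|\le p^{-1/4}.
\]
Every sequence of parameters satisfying these bounds is $\delta$-local. So it suffices to bound the average power by $\Psi_\delta(\alpha)+o(1)=\Phi(\delta-z_\alpha)+o(1)$.

\paragraph{Regime (I), $q_0=0$.}
Here $\kappa_n\sim2b/N$, so $\theta\sqrt{2bp}\to\delta$. Apply Lemma \ref{lem:sparse}.

In the remaining cases, $\kappa_n\to\kappa\in(0,1)$. By Lemma \ref{lem:dense}, we need only verify \eqref{eq:bary}.

\paragraph{Regime (I), $q_0>0$.}
Take $\K'=\K$ and put $H=(\Gamma-pI)/\sqrt p$. On $\K$, each eigenvalue $x$ of $H$ satisfies $|x|\le9\sqrt n$, and
\[
\frac{p-n-1}2\log\Big(1+\frac x{\sqrt p}\Big)-\frac{\sqrt p\,x}2=-\frac{x^2}4+O\Big(\frac{n^{3/2}}{\sqrt p}\Big).
\]
Summing over eigenvalues, the density of $H$ on $\K$ is proportional to $\exp(-\tr H^2/4+o(N))$. The Gaussian orthogonal ensemble has density proportional to $\exp(-\tr H^2/4)$. Both laws give $\{\|H\|_\op\le9\sqrt n\}$ probability tending to one, so their densities on this set agree up to a factor $e^{o(N)}$.

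Under the Gaussian orthogonal ensemble, the normalized off-diagonal part is uniform on the unit sphere of $\Sy$. By (F6), uniformly over unit $B\in\Sy$,
\[
\P(\K,\ \langle B,\wW\rangle\ge x)\le(1-x^2)^{N/2}e^{o(N)} .
\]
For fixed $x\in(\sqrt\kappa,1)$, this is $o(e^{-b}/n^2)$. Hence $\langle B,\E[\wW\mid\B]\rangle\le x+o(1)$ for all unit $B$ and all $\B$ in \eqref{eq:bary}. Letting $x\downarrow\sqrt\kappa$ proves \eqref{eq:bary}.

\paragraph{Regime (II).}
Let $P$ be the orthogonal projection onto the column space of $X$. By (F7), $\|\Gamma-nP\|_F=o_p(n\sqrt p)$. Also $\E\|\diag\Gamma\|_F^2=n(p^2+2p)=o(n^2p)$. We can therefore choose $\K'$ on which $\|W-nP\|_F=o(n\sqrt p)$ uniformly. For $\B$ as in \eqref{eq:bary}, put $M=\E[P\mid\B]$. Then
\[
|\E[\wW\mid\B]|^2=\|M\|_F^2/p+o(1).
\]

Fix an integer $K$, and let $\Pi$ project onto the top $k=2Kp$ eigenvectors of $M$. Since $M\succeq0$ and $\tr M=p$, the remaining eigenvalues have sum of squares at most $p^2/k$. By Jensen's inequality,
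\begin{equation}\label{eq:M}
\|M\|_F^2\le\E\big[\|\Pi P\Pi\|_F^2\mid\B\big]+\frac p{2K}.
\end{equation}
The matrix $\Pi P\Pi$ has rank at most $p$. Let $\gamma_1,\dots,\gamma_p$ be its largest eigenvalues, and put
\[
\omega=\prod_{i=1}^p(1-\gamma_i)=\frac{\det(X^\top(I-\Pi)X)}{\det(X^\top X)} .
\]
Since $\gamma_i^2\le\psi(-\frac12\log(1-\gamma_i))$ and $\psi$ is concave,
\begin{equation}\label{eq:psi}
\E\big[\|\Pi P\Pi\|_F^2\mid\B\big]\le p\,\psi\Big(\frac{\E[-\log\omega\mid\B]}{2p}\Big).
\end{equation}

The projection $\Pi$ is deterministic. So $\omega$ has Wilks' distribution, that of a product of independent $\mathrm{Beta}(d_i,k/2)$ variables with $d_i=(n-k-i+1)/2$, $i\le p$ \citep[Section 8.4]{anderson}. Fix $a\in(0,1)$ and put $v=(1-a)n/2$. For large $n$,
\[
\E\,\omega^{-v}=\prod_{i=1}^p\prod_{j=0}^{k/2-1}\frac{d_i+j}{d_i-v+j}\le(2/a)^{Kp^2}=e^{o(np)} .
\]
By Jensen's inequality,
\[
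v\,\E[-\log\omega\mid\B]\le\log\frac{\E\,\omega^{-v}}{\P(\B)}\le b+o(np).
\]
Combining this with \eqref{eq:M} and \eqref{eq:psi} gives
\[
\|M\|_F^2/p\le\psi\Big(\frac R{1-a}\Big)+\frac1{2K}+o(1).
\]
Letting $a\to0$ and $K\to\infty$ proves \eqref{eq:bary}. \qed

\subsection{Proofs of the Upper Bounds}
From now on, $X$ has the independent rows \eqref{eq:x}.

\subsubsection{The threshold graph}
Let $p\ge n$. We write $\tO$ for a bound that holds up to a power of $\log n$. Note that $q\ge2/n$ and $0\le z=O(\sqrt{\log n})$. By Mills' ratio, $\kappa_n'=\varphi(z)^2/\{q'(1-q')\}$ satisfies $\kappa_n'\asymp h(q)$, and $\kappa_n'\sim2h(q)$ if $q\to0$.

\begin{lemma}\label{lem:thr}
Fix $c_1,C_1>0$. Suppose $\rho_0n\le\tau\le(1-\rho_0)n$, and that either $\mu=0$ or $c_1n^{-1/2}\le\|\mu\|^2\le C_1\sqrt{p/n}$. With $n'=\min(\tau,n-\tau)$, the statistic computed from $A$ satisfies
\[
Z=(1+o(1))\Big(\frac{2n'}n\Big)^2\sqrt{\kappa_n'}\,\lambda_n+o(1)+Z_1+Z_2 .
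\]
Here $Z_2$ tends in law to $N(0,1)$, $\E Z_1=0$, and $\Var Z_1=O(n\|\mu\|^2/p)+o(1)$. Also, $A$ has between $1$ and $m$ edges with probability tending to one.
\end{lemma}
\begin{proof}
Let $a_-<a_+$ be the two values of $a_i$, so that $a_+-a_-=1$. The conditional probabilities of an edge from $x$ are
\[
g_\pm(x)=\bar\Phi\Big(\frac{z\sqrt p-a_\pm\langle x,\mu\rangle}{\|x\|}\Big).
\]
Write $g_j$ for the function corresponding to $a_j$. Outside an event of probability $O(n^{-20})$, all the quantities
\[
\|x_i\|^2/p-1,\qquad\langle x_i,\mu\rangle/\sqrt p,\qquad\langle x_i,x_k\rangle/p\quad(i\ne k)
\]
are $\tO(n^{-1/2})$. The exceptional event is negligible in every moment below. Off it, the mean value theorem gives
\begin{equation}\label{eq:g}
g_\pm(x_i)=q'\{1+\tO(n^{-1/2})\},\qquad(g_+-g_-)(x_i)=\frac{\varphi(z)\langle x_i,\mu\rangle}{\sqrt p}\{1+\tO(n^{-1/2})\}.
\end{equation}
The number of edges thus has mean $Nq'\{1+\tO(n^{-1/2})\}$ and variance $O(m)+\tO(n^2q^2)=\tO(m)$. Since $Nq'=m(1-n^{-1/4})$ and $m\ge n-1$, Chebyshev's inequality proves the last claim.

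We use the Hoeffding decomposition of the numerator of $Z$. Since $\sum_jc_j=0$ and $\sum_{j>\tau}c_j=n'$,
\[
F_i:=\sum_{j\ne i}c_j\{g_j(x_i)-q'\}=n'(g_+-g_-)(x_i)-c_i\{g_i(x_i)-q'\}.
\]
With $H_{ij}=A_{ij}-g_j(x_i)-g_i(x_j)+\E A_{ij}$, the numerator equals
\[
\frac12\sum_ic_i\E F_i+\sum_ic_i(F_i-\E F_i)+U,\qquad U=\sum_{i<j}c_ic_jH_{ij}.
\]

By \eqref{eq:g} and $\sum_ic_ia_i=n'$, the first term is
\[
\frac{n'^2\varphi(z)\|\mu\|^2}{2\sqrt p}+\tO\Big(\frac{n^{3/2}\varphi(z)(\|\mu\|^2+\|\mu\|)}{\sqrt p}\Big)+\tO(q\sqrt n).
\]
If $\mu\ne0$, the first error is negligible relative to the leading term, since $\sqrt n\|\mu\|\gtrsim n^{1/4}$. The second error is $o(\sqrt{Nq})$. Dividing by $\sqrt{Nq'(1-q')}$ gives the stated mean.

The second term is a sum of independent variables. By \eqref{eq:g}, its variance is at most
\[
Cn^3\varphi(z)^2\big\{\|\mu\|^2/p+\tO(n^{-2})\big\}+\tO(q^2).
\]
Since $\varphi(z)^2=O(q)$, normalizing it gives $Z_1$.

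Finally, $\Var U\sim Nq'(1-q')\asymp n^2q$. For distinct indices, $\E H_{ij}^4=O(q)$ and $\E H_{ij}^2H_{ik}^2=O(q^2)$. By Cauchy--Schwarz, also $\E|H_{ij}^2H_{ik}H_{kj}|=O(q^2)$. For four-cycles, note that
\[
\E[H_{ij}H_{kj}\mid x_i,x_k]=\Cov\big(A_{ij}-g_i(x_j),\,A_{kj}-g_k(x_j)\mid x_i,x_k\big).
\]
Given $x_i$ and $x_k$, the two indicators are functions of jointly Gaussian variables with correlation $\tO(n^{-1/2})$. By the Hermite expansion, their own correlation is no larger in absolute value. Together with \eqref{eq:g}, this bounds the last display by $\tO(qn^{-1/2})$. Hence $\E H_{ij}H_{jk}H_{kl}H_{li}=\tO(q^2/n)$. Products in which some index appears only once have mean zero. Therefore
\[
\E U^4=3(\Var U)^2+O(n^2q)+\tO(n^3q^2)=(3+o(1))(\Var U)^2 .
\]
Also $\max_i\sum_j\E H_{ij}^2=O(nq)$. So (F4) applies to $Z_2=U/\sqrt{Nq'(1-q')}$.
\end{proof}

\paragraph{Theorem \ref{thm:rate}(b) for $p\ge n$.}
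Under the null, the safeguard acts with probability $o(1)$ and $Z$ is asymptotically standard normal. This gives the level.

Put $\hat a=(a_i)/\|(a_i)\|$. Then $\hat a^\top\Gamma\hat a$ is noncentral $\chi^2_p$ with noncentrality $\tau(n-\tau)\|\mu\|^2/n$. If $\|\mu\|^2>C_1\sqrt{p/n}$ for a large constant $C_1=C_1(\rho_0)$, it exceeds $p+9\sqrt{np}$ with probability tending to one. Then $\K$ fails and the test rejects.

Otherwise Lemma \ref{lem:thr} applies, since $\varepsilon^*=\sqrt{p/b}\ge n^{-1/2}$. The mean of $Z$ is of order $\|\mu\|^2\sqrt{b/p}\to\infty$, while $Z_1+Z_2=O_p(1)$. So the test rejects with probability tending to one, whether or not the safeguard acts. This holds along every sequence in $H_A(\varepsilon)$, and hence uniformly. \qed

\paragraph{Proposition \ref{prop:thr}, and Theorem \ref{thm:exact}(b) for $q_0=0$.}
Here $\|\mu\|^2\asymp\sqrt{p/b}$, so Lemma \ref{lem:thr} applies with $\Var Z_1\to0$. Thus $Z$ tends in law to $N(\delta,1)$. The mean shift changes $\Gamma$ by $O_p(n\|\mu\|^2+n\|\mu\|)=o_p(\sqrt{np})$ in operator norm. By (F7), $\K$ still has probability tending to one, so the safeguard is negligible. This proves the proposition. If $q_0=0$, then $\kappa_n'\sim\kappa_n$, which gives the theorem in that case. \qed

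\subsubsection{The anchor graph: Theorem \ref{thm:rate}(b) for $p<n$}
For large $n$, we have $k\ge1$, $w\ge1$, $L\ge2k+3$ and $kw\asymp k\log(n/k)\asymp b/n$. The number of edges is at most $(k+1)n/8+kn/2\le k(n-1)\le m$.

The graph determines the $v_i$. Indeed, the carriers have degree $k$, the anchors have larger degree, and the remaining vertices are isolated. Within the subgraph on the anchors, the two ends of the list are the only vertices of degree $k+1$. Given one end, its neighbors are ordered by their degrees. Each later anchor is the only new neighbor of the anchor $k+1$ places before it. The correct end is known because the carriers attach only to the first half of the list.

With probability tending to one, there are enough carriers in the two end blocks. Condition on the carriers and on the rotation, and let $\mu'$ be the rotated change. The $D_l$ are independent and identically distributed, with independent coordinates of variance at most $2$. Their mean $\Delta$ satisfies
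\[
|\Delta_j|=2|\Phi(a_+\mu_j')-\Phi(a_-\mu_j')|\ge c\min(|\mu_j'|,1),
\]
because $a_-<0<a_+$ and $a_+-a_-=1$. The statistic has mean $\|\Delta\|^2$ and variance $O(r/n^2+\|\Delta\|^2/n)$. By Chebyshev's inequality, the test has level $\alpha$ for large $C$, and its power tends to one if $n\|\Delta\|^2/\sqrt r\to\infty$ in probability.

Write $\mu'=\|\mu\|\zeta/\|\zeta\|$ with $\zeta\sim N(0,I_p)$. Then
\[
\|\Delta\|^2\ge c^2\min\Big(\frac\varepsilon{\|\zeta\|^2},1\Big)\sum_{j\le r}\min(\zeta_j^2,1).
\]
Both $\|\zeta\|^2/p$ and $r/\sum_{j\le r}\min(\zeta_j^2,1)$ are bounded in probability. It therefore suffices that $n\sqrt r\min(\varepsilon/p,1)\to\infty$. This holds because $p/(n\sqrt r)\asymp\varepsilon^*$. \qed

\subsubsection{The codebook graph: the rest of Theorem \ref{thm:exact}(b)}
Assume (I) with $q_0>0$, or (II), and put $\kappa=\lim\kappa_n$. In both cases $m\gg n\log n$. By (F5), there are $e^{b(1-o(1))}$ graphs available as the $g_B$.

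\begin{lemma}\label{lem:code}
There are sets $\mathcal C$ of unit vectors in $\Sy$, no larger than the number of available graphs, such that $\max_{B\in\mathcal C}\|B\|_\op\to0$ and, for standard Gaussian $X$,
\[
\max_{B\in\mathcal C}\langle B,\wW\rangle\ge\sqrt\kappa-o_p(1).
\]
\end{lemma}
\begin{proof}
Fix $x\in(0,\sqrt\kappa)$. We construct a random set of at most $e^{(1-a)b}$ unit vectors, for some $a>0$, with the following property. With probability tending to one, it contains a $B$ with $\langle B,\wW\rangle\ge x-o(1)$ and $\|B\|_\op=o(1)$. The lemma then follows by discarding the vectors whose operator norm exceeds a suitable sequence tending to zero, fixing a good realization, and letting $x\uparrow\sqrt\kappa$ slowly.

In (I), choose $a$ with $(1-x^2)^{N/2}\ge e^{-(1-2a)b}$ for large $n$. Draw $\lfloor e^{(1-a)b}\rfloor$ independent uniform unit vectors. By (F6), with probability tending to one some $B$ has overlap at least $x$ with $\wW$. Take the first such $B$. Its component orthogonal to $\wW$ has the direction of $\Xi-\langle\Xi,\wW\rangle\wW$, where $\Xi$ is standard Gaussian in $\Sy$. Hence $\|B\|_\op\le\|\wW\|_\op+O_p(n^{-1/2})=o_p(1)$.

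In (II), the formula for $\psi$ lets us choose $\gamma\in(0,1]$, $r>0$ and $y\in(0,1)$ with
\[
\gamma r<R,\qquad y^2<1-e^{-2r},\qquad\sqrt\gamma\,y^2\ge x .
\]
For each of the first $k=\lfloor\gamma p\rfloor$ columns $X_l$ of $X$, draw a separate list of $\lfloor e^{nr}\rfloor$ uniform unit vectors in $\R^n$. Our set consists of the normalized off-diagonal parts of all matrices $M=\sum_{l\le k}v_lv_l^\top$, with $v_l$ from the $l$th list. It has the required size.

Choose $v_l$ to maximize $\langle v_l,X_l\rangle$. By (F6),
\[
\tr(M\Gamma)\ge\sum_{l\le k}\langle v_l,X_l\rangle^2\ge kny^2(1-o_p(1)).
\]
By symmetry, the chosen $v_l$ are independent and uniform on the sphere. Since $k=o(n)$, it follows that $\|M\|_\op=O_p(1)$, $\|M\|_F^2=k(1+o_p(1))$ and $\|\diag M\|_F^2=o_p(k)$. Also $\|\Gamma\|_F=n\sqrt p\,(1+o_p(1))$ and $\|\diag\Gamma\|_F=o_p(n\sqrt p)$. The corresponding $B$ therefore has overlap at least $\sqrt\gamma\,y^2-o_p(1)$ with $\wW$, and operator norm $O_p(k^{-1/2})$.
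\end{proof}

Under the null, the shuffled data are standard Gaussian, and the shuffled labels $s$ are uniform and independent of them. Condition on the shuffled data, and let $B$ be the chosen codeword. By Lemma \ref{lem:roc}(b) and \eqref{eq:typ}, the pair $(Q_B(s),Q_{\wW}(s))$ is asymptotically bivariate normal, with unit variances and correlation $\langle B,\wW\rangle\ge\sqrt\kappa-o_p(1)$. In particular, the test has level $\alpha$.

Along a $\delta$-local sequence, $\lambda_n\to\lambda=\delta/\sqrt\kappa$. The procedure depends on $X$ only through $W$, so its power is unchanged if the direction of $\mu$ is drawn uniformly. The likelihood ratio of that mixture is the ratio of a noncentral to a central $\chi^2_p$ density, with noncentrality $(\lambda+o(1))\sqrt{2p}$, evaluated at $\hat a^\top\Gamma\hat a$. Its standard expansion under the null is
\[
\exp\{\lambda Y_n-\lambda^2/2+o_p(1)\},\qquad Y_n=\frac{\hat a^\top\Gamma\hat a-p}{\sqrt{2p}} .
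\]
The limit has mean one, so these likelihood ratios are uniformly integrable.

List $\hat a$ in shuffled order. Then $\langle\hat a,s/\sqrt n\rangle\to1$ in probability, because both $\tau/n$ and $\hat\tau/n$ tend to $1/2$. Replacing $\hat a$ by $s/\sqrt n$ changes $Y_n$ by a centered variable of conditional variance $2(1-\langle\hat a,s/\sqrt n\rangle^2)$. Moreover,
\[
\frac{s^\top\Gamma s}n-p=\frac{2Q_W(s)}n+O_p(\sqrt{p/n}).
\]
By \eqref{eq:typ}, it follows that $Y_n=Q_{\wW}(s)+o_p(1)$. Tilting the bivariate normal limit by the likelihood ratio, the power equals
\[
\E\,\Phi\big(\lambda\langle B,\wW\rangle-z_\alpha\big)+o(1)\ \ge\ \Phi(\delta-z_\alpha)-o(1),
\]
where the expectation is under the null. \qed

\end{document}
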